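\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\def\E{{\mathbb E}}
\def\T{{\mathsf T}}
\def\W{{\mathbb W}}
\def\one{{\mathbf 1}}
\def\cE{{\mathcal E}}
\newcommand{\ms}[1]{[\![#1]\!]}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\title{Tracking Drifting Constraints over Adaptive Networks:\\ Multiscale Diffusion and an Exact Performance Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a network of learners that minimizes a fixed aggregate cost, known only through streaming data, subject to local convex constraints that drift with time. When the minimizer moves like a random walk with steps of size $q$, constant step-size strategies achieve a mean-square error of order $q$. This order is the best possible if the motion is caused by the costs. We show that motion caused by the constraints obeys a different law. For smooth strongly convex costs and regular constraints, we develop a diffusion strategy whose error is $O(q^2\ln(1/q))$ and which evaluates $O(\ln(1/q))$ gradients per sample. For mean-square-error networks with Gaussian data and affine constraints, we determine the performance limit exactly. With $N$ agents, $M$ parameters, and $\nu=Mq^2/N$, the minimax error over all algorithms with $o(M^2)$ bits of memory is $(1+o(1))\,\nu\ln(1/\nu)$ as $M\to\infty$ and $\nu\to0$. The proposed distributed strategy attains this limit with nearly linear memory, whereas penalized diffusion incurs an error of order at least $\sqrt{\nu}$ for every choice of its parameters.
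\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{racking} is the task of following the solution of an optimization problem while the problem changes. In a constrained problem, the solution can move because the costs change or because the constraints change. The two causes are observed very differently. Costs are seen only through noisy data, while each agent knows its current constraints exactly. This article determines how much the difference is worth.

Our starting point is the penalized diffusion strategy of Towfic and Sayed \cite{TS}, in which every agent has its own stochastic cost and its own convex constraints. That work uses constant step-sizes so that the network can follow both kinds of drift. Its analysis concerns a static problem. Tracking is illustrated by a simulation with fixed mean-square-error costs and one moving hyperplane per agent. A similar situation arises in linearly constrained array processing \cite{Frost} when the look direction moves in a stationary interference field.

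There is an extensive literature on tracking. If the minimizer performs a random walk with steps of size $q$, a stochastic gradient recursion with step-size $\mu$ has mean-square error $O(\mu)+O(q^2/\mu)$, which is of order $q$ at the best step-size \cite{Widrow,SayedAF}. The same bound holds for diffusion networks and for a broad class of mean-square contractive recursions \cite{VRS}. If the steps have size $\Delta$ and arbitrary directions, the corresponding order is $\Delta^{2/3}$, and this result allows time-varying constraints \cite{CDH}. Recent lower bounds, such as those in \cite{Khod,DR}, concern drift in the source of the data. In that case the classical orders cannot be improved. For example, the Kalman filter for a scalar random walk observed in white noise has error of order $q$. The upper bounds above measure only the motion of the minimizer, and so they charge the same price for both kinds of drift.

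We establish three results for the case in which only the constraints drift.
\begin{enumerate}
\item \emph{The error can be nearly squared.} For general smooth and strongly convex costs, a multiscale diffusion strategy achieves error $O(q^2\ln(1/q))$ with one exchange among neighbors per sample (Theorem~\ref{thm:upper} and Corollary~\ref{cor:rates}).
\item \emph{The logarithm is necessary, and the constant can be identified.} For Gaussian mean-square-error networks of large dimension, the best error attainable with subquadratic memory is $(1+o(1))\nu\ln(1/\nu)$ (Theorems~\ref{thm:lower} and \ref{thm:exact}). The converse permits a fusion center and unlimited computation. Hence nothing is lost, to first order, by keeping the data and the constraints local.
\item \emph{Tuning does not close the gap.} On the same class of problems, the worst-case error of penalized diffusion is at least of order $\sqrt\nu$ (Proposition~\ref{prop:pd}).
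\end{enumerate}

The scope of these results depends on what the agents share. The order $q^2\ln(1/q)$ holds for linearly independent affine constraints that are never transmitted. It also holds for smooth convex constraints if their linearizations may be relayed. When general convex constraints are accessed only through local penalty gradients, we obtain $O(q^{4/3}\ln^{2/3}(1/q))$. This still improves on the order $q$, but we do not claim that it is optimal. Throughout, the costs are fixed and the problem constants are available for tuning.

\noindent{\bf Notation}. We write $\|x\|_R^2=x^\T Rx$. For a block vector $x=\mathrm{col}\{x_1,\ldots,x_N\}$, the network average is $\bar x$ and
\[
\ms{x}^2\triangleq\frac1N\sum_{k=1}^N\E\|x_k\|^2 .
\]
The weighted version $\ms{x}_R$ is defined likewise. Inside $\ms{\cdot}$, a single vector $w\in\mathbb R^M$ stands for $\one\otimes w$. The symbol $\preceq$ denotes entry-wise inequality.

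\section{Background: Lag and Gradient Noise}
\label{sec:background}

This section gives the intuition behind the construction. It is informal and is not used in the proofs.

A stochastic gradient recursion averages about $1/\mu$ samples. The averaging leaves noise of order $\mu$, while the minimizer moves a squared distance $q^2/\mu$ in the same time. If the costs are fixed, however, old gradients are still correct. They were merely evaluated at an old location. Recursive variance reduction \cite{SARAH,SPIDER,STORM} carries them to the current location by evaluating each new sample at two consecutive iterates. Each such correction adds noise of variance $O(q^2)$. With a memory of $1/\beta$ samples, the resulting error is $O(\beta)+O(q^2/\beta)$. For a random walk, this is again of order $q$.

The weakness of this scheme is that the effect of each step of the minimizer on the gradient is estimated from one sample only. A step taken $l$ instants ago could instead be examined with all $l$ samples received since then, at a cost of $q^2/l$. Steps older than about $1/q^2$ instants can be absorbed into a long-term average. Summing over the remaining steps suggests the error
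\[
\sum_{l\le 1/q^2}\frac{q^2}{l}\approx q^2\ln(1/q^2).
\]
Two questions remain. The first is whether this can be achieved without storing past steps or samples, for nonlinear costs, and with the noisy iterates in place of the unknown minimizers. The second is whether the samples received \emph{before} a step can help. We answer the first by exploiting $1/l=\int_0^\infty e^{-\beta l}d\beta$ to build a bank of exponential filters. We answer the second by showing that earlier samples are of little use unless the memory is quadratic in the dimension.

\section{Constrained Tracking over Networks}

Consider a connected network of $N$ agents. At time $i$, agent $k$ receives a sample $\xi_{k,i}$ and knows a closed convex set $\W_{k,i}\subset\mathbb R^M$. Its cost $J_k(w)=\E\,Q_k(w;\xi_{k,i})$ does not depend on $i$. The network wishes to follow
\begin{equation}
w_i^\star\triangleq\arg\min_{w\in\W_i}J(w),\qquad J\triangleq\frac1N\sum_{k=1}^NJ_k,\qquad \W_i\triangleq\bigcap_{k=1}^N\W_{k,i}.
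\label{eq:problem}
\end{equation}
The combination matrix $A=[a_{\ell k}]$ is symmetric, doubly stochastic, primitive, and supported on the graph. We let $\gamma_A>0$ denote the smallest nonzero eigenvalue of $I-A$.

\subsection{Multiscale Diffusion}

Time is divided into frames of $T=n+r$ instants. The first $n$ instants of a frame are used for sensing and the last $r$ for communication, with one exchange per instant. Samples that arrive during the communication phase are ignored. Agent $k$ holds an iterate $w_{k,t}$ and reports it as its estimate $\widehat w_{k,i}$ for $tT\le i<(t+1)T$. Let $F_{k,t}(w)$ be the average of $\nabla Q_k(w;\xi)$ over the $n$ samples used in frame $t$.

Choose $\rho\in[1/2,1)$ and an integer $K\ge0$, and set
\[
\beta_j=\rho^j,\qquad\lambda_j=1-\beta_j,\qquad j=0,\ldots,K.
\]
Each agent keeps a list of \emph{anchors} $\phi=(\phi^0,\ldots,\phi^K)$, which are exponential averages of its own iterates. For any vector field $F$, define
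\[
D^jF(\phi)\triangleq F(\phi^j)-F(\phi^{j+1})\quad(j<K),\qquad D^KF(\phi)\triangleq F(\phi^K).
\]
These terms add up to $F(\phi^0)$. Starting from $w_{k,0}=\phi^j_{k,-1}=d^j_{k,-1}=0$, the strategy repeats the following steps for $t\ge0$:
\begin{subequations}\label{eq:alg}
\begin{align}
\phi^j_{k,t}&=\lambda_j\phi^j_{k,t-1}+\beta_jw_{k,t},\label{eq:anchor}\\
d^j_{k,t}&=D^jF_{k,t}(\phi_{k,t})+\lambda_j\big[d^j_{k,t-1}-D^jF_{k,t}(\phi_{k,t-1})\big],\label{eq:bank}\\
\psi_{k,t}&=w_{k,t}-\mu\,\widehat g_{k,t},\qquad\widehat g_{k,t}\triangleq\sum_{j=0}^Kd^j_{k,t},\label{eq:adapt}\\
w_{t+1}&=\mathrm{Combine}(\psi_t).\label{eq:combine}
\end{align}
\end{subequations}
Since $\phi^0_{k,t}=w_{k,t}$, the vector $\widehat g_{k,t}$ estimates $\nabla J_k(w_{k,t})$. Steps \eqref{eq:anchor}--\eqref{eq:adapt} are local and have constant coefficients. They use $O(K+1)$ stored vectors and $2(K+1)$ gradient evaluations per sample.

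\subsection{Combination Rules}

Step \eqref{eq:combine} uses the constraints that were in force at the start of the frame. We drop their time index here and write $P$ for the projection onto their intersection $\W$. A rule has \emph{accuracy} $\vartheta$ if, for every input $\psi$, its output $x$ after $r$ exchanges satisfies
\begin{equation}
\|x-\one\otimes P(\bar\psi)\|\le\vartheta\,\|\psi-\one\otimes P(\bar\psi)\|.
\label{eq:accuracy}
\end{equation}
The following rules are built from standard deterministic methods.

\emph{Rule A (local affine constraints).} Let $\W_k=\{w:B_kw\preceq c_k\}$, where some rows may be equalities. Suppose that the stacked matrix $B=\mathrm{col}\{B_k\}$ satisfies $c_BI\le BB^\T\le I$ at all times, for some $c_B>0$. Starting from $\omega_k=0$ and $y_k=0$, repeat $r$ times
\begin{align*}
x_k&=\psi_k-B_k^\T\omega_k-y_k,\\
\omega_k&\leftarrow\big[\omega_k+\tfrac13(B_kx_k-c_k)\big]_+,\qquad
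y_k\leftarrow y_k+\tfrac13\Big(x_k-\sum_\ell a_{\ell k}x_\ell\Big),
\end{align*}
and return $\psi_k-B_k^\T\omega_k-y_k$. Only the entries of $\omega_k$ that correspond to inequalities are clipped at zero.

\emph{Rule B (local penalties).} Let $p_k\ge0$ be convex, vanish exactly on $\W_k$, and have a $1$-Lipschitz gradient. Suppose that $\sum_kp_k(w)\ge c_p\,\mathrm{dist}^2(w,\W)$ at all times, for some $c_p>0$. Starting from $x=\psi$, run $r\ge27$ iterations of Nesterov's constant-momentum method on
\begin{equation}
\tfrac12\|x-\psi\|^2+\eta\,\Phi(x),\qquad
\Phi(x)\triangleq\sum_kp_k(x_k)+\tfrac12x^\T\big((I-A)\otimes I\big)x,
\label{eq:penalty}
\end{equation}
where $1+3\eta=(r/(4\ln r))^2$.

\begin{lemma}[Accuracy]\label{lem:rules}
Rule A has accuracy $\sqrt\chi\,e^{-r/\chi}$, where $\chi=18N/(c_B\gamma_A)$. Rule B has accuracy $C'(\ln r)/r$, where $C'$ depends only on $N$, $\gamma_A$, and $c_p$.
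\end{lemma}
\begin{proof}See Appendix~\ref{app:rules}.\end{proof}

\emph{Rule C (relayed linearizations).} Let $\W$ be described by a fixed number of convex inequalities $g_l(w)\le0$ with $L_g$-Lipschitz gradients. An affine equality counts as two inequalities. Suppose that \eqref{eq:problem} always has Lagrange multipliers whose sum is at most $\Lambda$. Under this rule all agents hold the same iterate $w_t$. They relay $\psi_{k,t}$, $g_l(w_t)$, and $\nabla g_l(w_t)$ over a spanning tree, which takes a number $r$ of instants that does not depend on the drift. Each agent then computes
\begin{equation}
w_{t+1}=\arg\min_v\ \frac{\|v-\bar\psi_t\|^2}{2\mu}+\Lambda\max_l\big[g_l(w_t)+\nabla g_l(w_t)^\T(v-w_t)\big]_+ .
\label{eq:ruleC}
\end{equation}
This is the gradient mapping of \cite[Sec.~2.3]{Nesterov} applied to an exact penalty. It needs no linear independence, but it discloses first-order information about the constraints.

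\subsection{Comparison with Variance-Reduced Constructions}

A single level of \eqref{eq:bank} is the recursive estimator of Cutkosky and Orabona \cite{STORM}, which builds on \cite{SARAH,SPIDER}. Nested reference points were used for static finite sums in \cite{SNVRG}. Damped and tree-structured difference estimators have also been developed for estimating slowly varying traces and related sequences \cite{DM,WZZ,GKS}. We borrow these ideas. What we add is a bank anchored at exponential averages of the iterates, its analysis in closed loop with a moving constrained minimizer, and the fact that it is statistically efficient.

\subsection{Comparison with Least-Squares Constructions}

When the costs are quadratic, one can instead estimate their coefficients by running averages and solve the constrained problem afresh at each instant. The statistical error of this approach vanishes with time, but it stores on the order of $M^2$ numbers. A lower bound must therefore restrict some resource, and we restrict only memory. Memory lower bounds for static regression appear in \cite{SD,SSV}. The argument here is different and more elementary. It shows that the errors due to separate steps of the constraint add up.

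\section{Analysis Setup and Main Assumptions}

For general costs, we measure performance by the mean-square deviation
\[
\mathrm{MSD}\triangleq\limsup_{i\to\infty}\ \ms{\widehat w_i-w_i^\star}^2 .
\]

\subsection{Main Assumptions}

\begin{assumption}[Costs]\label{ass:cost}
There are constants $0<m\le L$ such that $mI\le\nabla^2J_k(w)\le LI$ for all $k$ and $w$.
\end{assumption}

\begin{assumption}[Gradient noise]\label{ass:noise}
The samples are independent across agents and time, identically distributed over time, and independent of the constraint process. The noise $s_k(w)\triangleq\nabla Q_k(w;\xi_{k,i})-\nabla J_k(w)$ has zero mean and satisfies, for all $w$, $w'$, and all times $i'$,
\[
\E\|s_k(w)-s_k(w')\|^2\le\alpha^2\|w-w'\|^2,\qquad\E\|s_k(w^\star_{i'})\|^2\le\sigma^2 .
\]
\end{assumption}
This is the usual mean-square smoothness condition in variance reduction. It holds for least-squares and logistic losses when the data have finite fourth moments. We also use the fact that an agent holding a sample can evaluate its gradient at several points.

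\begin{assumption}[Drift]\label{ass:drift}
The sets $\W_i$ are nonempty and, for all $i$ and $i'$,
\[
\E\|w_i^\star-w_{i'}^\star\|^2\le q^2|i-i'|,\qquad\frac1N\sum_k\E\|\nabla J_k(w_i^\star)\|^2\le G^2 .
\]
\end{assumption}

\begin{remark}\label{rem:drift}\em
Assumption~\ref{ass:drift} covers mean-reverting random walks and two other common models. First, suppose that $\W_i$ moves by at most $\delta$ per instant in Hausdorff distance and that $\|\nabla J(w^\star_i)\|\le G_0$. Optimality gives $\nabla J(w_i^\star)^\T(w_i^\star-w_{i'}^\star)\le G_0\delta|i-i'|$. Adding the same inequality with $i$ and $i'$ exchanged shows that we may take $q^2=2G_0\delta/m$. Second, if $\ms{w_i^\star-w_{i-1}^\star}\le\Delta$ and $\ms{w_i^\star}\le b$, we may take $q^2=2b\Delta$. An error $O(q^2\ln(1/q))$ becomes $O(\delta\ln(1/\delta))$ in the first model and $O(\Delta\ln(1/\Delta))$ in the second.
\end{remark}

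\subsection{Mean-Square-Error Networks and Memory}

For the exact result we specialize to the type of problem simulated in \cite{TS}. Fix $N$, $A$, $c_B\in(0,1]$, and $m<1<L$. The class $\mathcal P(M,q)$ consists of the problems with the following properties.
\begin{enumerate}
\item Agent $k$ observes $h_{k,i}\sim\mathcal N(0,R)$ and $d_k(i)=h_{k,i}^\T w^o+v_k(i)$, where $v_k(i)\sim\mathcal N(0,\sigma_v^2)$. All regressors and noises are independent of one another and of the constraints. The loss is $\frac12(d-h^\T w)^2$. The unknown parameters satisfy $mI\le R\le LI$ and $\|w^o\|\le1$.
\item The constraints are affine and satisfy the condition of Rule A.
\item The optimal error power is normalized so that $\sigma_v^2+\E\|w_i^\star-w^o\|_R^2\le1$ for all $i$.
\item The steps $\Delta_i=w_i^\star-w_{i-1}^\star$ satisfy $\E\|\Delta_i\|_R^2\le q^2$ and $\E\,\Delta_i^\T R\Delta_{i'}\le0$ for $i\ne i'$.
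\end{enumerate}
The last property includes uncorrelated steps and stationary first-order autoregressions with a nonnegative coefficient. We compare the output of the adaptive filter with that of the optimal constrained filter through the mean-square output deviation
\[
\mathrm{MSOD}\triangleq\limsup_{I\to\infty}\frac1I\sum_{i=1}^I\ms{\widehat w_i-w_i^\star}_R^2,\qquad\text{and we set}\qquad\nu\triangleq\frac{Mq^2}{N}.
\]

An \emph{$S$-bit algorithm} carries a state $Z_i$ from one instant to the next. The state is a word in a fixed prefix code, and its expected length is at most $S$ at every time and for every problem in the class. The new state $Z_i$ and the estimates $\widehat w_i$ may be arbitrary measurable functions of $Z_{i-1}$, of the samples of \emph{all} agents at time $i$, of all constraints up to time $i$, and of an independent random seed. The initial state $Z_0$ does not depend on the data. Thus communication, computation, and the storage of constraints are free. A distributed algorithm is a special case, with $S$ equal to the total memory of the agents.

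\section{Main Tracking Results}

We first bound the error of multiscale diffusion for general costs.

\begin{theorem}[Tracking performance]\label{thm:upper}
Let Assumptions~\ref{ass:cost}--\ref{ass:drift} hold. Suppose that $0<\mu\le1/L$, that $r\le n$, and that the combination rule has accuracy $\vartheta$, where
\begin{equation}
n\ge\frac{10^4\alpha^2}{(1-\rho)^2Nm^2},\qquad\vartheta\le\min\Big\{\frac{\mu m}4,\frac1{\sqrt N}\Big\}.
\label{eq:conditions}
\end{equation}
Then strategy \eqref{eq:alg} satisfies, for an absolute constant $C$,
\begin{equation}
\mathrm{MSD}\le C\left[\frac{(K+1)\alpha^2q^2}{(1-\rho)Nm^2}+\frac{\rho^K\sigma^2}{nNm^2}+\frac{nq^2}{\mu^2m^2}+\frac{\vartheta^2G^2}{m^2}\right].
\label{eq:upper}
\end{equation}
Under Rule C with $\mu\le1/(L+\Lambda L_g)$, the same bound holds with $\vartheta=0$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

Each additional level of the bank costs a multiple of $q^2$ and reduces the contribution of $\sigma^2$ by the factor $\rho$. This replaces the classical balance between $\mu$ and $q^2/\mu$.

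\begin{corollary}[Rates]\label{cor:rates}
Let $q\to0$ with the other problem constants fixed. Take $\rho=1/2$, $K=\lceil2\log_2(1/q)\rceil$, and the largest step-size allowed by Theorem~\ref{thm:upper}. For suitable $n=r$,
\begin{align*}
\text{Rule A:}\quad&\mathrm{MSD}=O\big(q^2\ln(1/q)\big),\\
\text{Rule B:}\quad&\mathrm{MSD}=O\big(q^{4/3}\ln^{2/3}(1/q)\big),\\
\text{Rule C:}\quad&\mathrm{MSD}\le C''\frac{\alpha^2}{Nm^2}\,q^2\ln(1/q)+O(q^2),
\end{align*}
where $C''$ is an absolute constant.
\end{corollary}
\begin{proof}
We have $\rho^K\le q^2$. For Rule A, take $n=\lceil2\chi\ln(1/q)\rceil$, so that $\vartheta=O(q^2)$. For Rule B, take $n=\lceil(q^{-1}\ln(1/q))^{2/3}\rceil$. For Rule C, take a sufficiently large constant $n$. In each case \eqref{eq:conditions} holds for small $q$, and \eqref{eq:upper} gives the claim.
\end{proof}

We now turn to the converse. It is non-asymptotic, and it holds even when the network has only one moving half-space constraint.

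\begin{theorem}[Limit for all algorithms]\label{thm:lower}
Let $M=M_1+M_2\ge N$ with $M_1,M_2\ge1$, and let $0<q<1$. Let $\theta\in(0,1)$ satisfy $(1-\theta)^2\ge m$ and $(1+\theta)^2\le L$. For every $S$-bit algorithm there is a problem in $\mathcal P(M,q)$ on which
\begin{equation}
\mathrm{MSOD}\ge(1-\theta)^2\,\frac{M_2}{M}\;4^{-\frac{S+1}{M_1M_2}}\;\nu\Big(\ln\frac{\theta^2}{\nu}-7\Big).
\label{eq:lower}
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

In particular, the order $\nu\ln(1/\nu)$ is necessary whenever $S=O(M^2)$. For subquadratic memory, the two sides meet.

\begin{theorem}[Exact tracking law]\label{thm:exact}
Let $M\to\infty$, and let $q$ and $S$ vary with $M$ in such a way that
\[
\nu\to0,\qquad M\ln^2(M/\nu)=o(S),\qquad S=o(M^2).
\]
Then
\begin{equation}
\boxed{\ \inf_{S\text{-bit algorithms}}\ \ \sup_{\mathcal P(M,q)}\ \mathrm{MSOD}=(1+o(1))\,\nu\ln\frac1\nu\ }
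\label{eq:law}
\end{equation}
and the value is attained by strategy \eqref{eq:alg} with Rule A, implemented in finite precision.
\end{theorem}
\begin{proof}
For the lower bound, apply Theorem~\ref{thm:lower} with a fixed small $\theta$ and $M_1=\lceil\theta M\rceil$. The right side of \eqref{eq:lower} is $((1-\theta)^3+o(1))\,\nu\ln(1/\nu)$, and $\theta$ is arbitrarily small. The upper bound is proved in Appendix~\ref{app:exact}.
\end{proof}

The leading term in \eqref{eq:law} does not depend on the topology, on $c_B$, or on the eigenvalue spread $L/m$. It is inversely proportional to the number of agents. It is also the same for all memory sizes between nearly linear and subquadratic.

Finally, we verify that the improvement over \cite{TS} is not an artifact of comparing upper bounds. In penalized diffusion, each agent takes a stochastic gradient step of size $\mu$ and then a step of size $\mu\eta$ along the negative gradient of a penalty applied to its constraint functions. The agents average their iterates before or after these two steps.

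\begin{proposition}[Penalized diffusion]\label{prop:pd}
Let $M\ge\max\{N,2\}$, and let $q$ and $\theta$ be as in Theorem~\ref{thm:lower}. There is a problem in $\mathcal P(M,q)$ on which both forms of penalized diffusion satisfy
\[
\mathrm{MSOD}\ge\frac{\theta}{100}\min\{\theta,\sqrt\nu\}
\]
for every $\mu>0$, every $\eta>0$, and every differentiable penalty function.
\end{proposition}
\begin{proof}See Appendix~\ref{app:pd}.\end{proof}

\section{Conclusion}

We showed that drifting constraints are much less costly to track than drifting costs. A logarithmic number of exponential filters reduces the mean-square error from order $q$ to order $q^2\ln(1/q)$. For Gaussian mean-square-error networks, the resulting distributed strategy is first-order optimal among all algorithms with subquadratic memory. It remains open whether the exponent $4/3$ can be improved for general constraints that are accessed only through local penalties, and whether the strategy can tune itself to an unknown drift rate.

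\appendices

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

Write $\pi_t\triangleq w^\star_{tT}$ and $\cE_t\triangleq\ms{w_t-\pi_t}$. For $t<0$, set $w_t=w_0$ and $\pi_t=\pi_0$. We first carry out all estimates at a fixed frame $t$, with $\cE\triangleq\max_{t'\le t}\cE_{t'}$.

\subsection{Error Recursion for the Filter Bank}

We suppress the agent index. Let $s_t(w)\triangleq F_t(w)-\nabla J_k(w)$. Let $\mathcal F_t$ be generated by the entire constraint process and by the data of the frames before $t$. The vectors $w_t$, $\phi_t$, and $\pi_t$ are $\mathcal F_t$-measurable. For $\mathcal F_t$-measurable $x$ and $x'$, Assumption~\ref{ass:noise} gives
\begin{equation}
\ms{s_t(x)-s_t(x')}\le\frac{\alpha}{\sqrt n}\ms{x-x'},\qquad\ms{s_t(\pi_t)}\le\frac\sigma{\sqrt n}.
\label{eq:batch}
\end{equation}
Define $e_t^j\triangleq d_t^j-D^j\nabla J_k(\phi_t)$ and $e_t\triangleq\sum_je_t^j=\widehat g_t-\nabla J_k(w_t)$. Recursion \eqref{eq:bank} becomes
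\[
e_t^j=\lambda_je^j_{t-1}+\zeta_t^j,\qquad\zeta^j_t\triangleq D^js_t(\phi_t)-\lambda_jD^js_t(\phi_{t-1}).
\]
Here $e^j_{-1}=0$ for $j<K$, and $e^K_{-1}=-\nabla J_k(0)$. With the convention $0^0=1$, it follows that
\begin{equation}
e_t=\lambda_K^{t+1}e^K_{-1}+\sum_{\tau=0}^t\ \sum_{j=0}^K\lambda_j^\tau\zeta^j_{t-\tau}.
\label{eq:unroll}
\end{equation}
Given $\mathcal F_t$, the vectors $\zeta^j_t$ have zero mean and are independent across agents. Therefore terms of the double sum with different $\tau$ are orthogonal. Moreover, averaging this sum over the agents divides its norm $\ms{\cdot}$ by $\sqrt N$.

\subsection{Size of the Gradient Error}

Introduce the offsets $z^j_t\triangleq w_t-\phi^j_{t-1}$. The anchor $\phi^j_{t-1}$ is the convex combination of $w_{t-l}$, $l\ge1$, with weights $\beta_j\lambda_j^{l-1}$. The mean of $l$ under these weights is $1/\beta_j$. Assumption~\ref{ass:drift} and the concavity of the square root give
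\begin{equation}
\ms{z_t^j}\le2\cE+q\sqrt{T/\beta_j}.
\label{eq:offset}
\end{equation}
We have $\phi_t^j-\phi_{t-1}^j=\beta_jz_t^j$ and $\phi^j_{t-1}-\phi^{j+1}_{t-1}=z_t^{j+1}-z_t^j$. We also have
\[
\zeta_t^j=\beta_jD^js_t(\phi_{t-1})+\big[D^js_t(\phi_t)-D^js_t(\phi_{t-1})\big].
\]
For $j<K$, relations \eqref{eq:batch}--\eqref{eq:offset} and $\rho\ge1/2$ yield
\[
\sqrt n\,\ms{\zeta_t^j}\le2\alpha\beta_j\big(\ms{z_t^j}+\ms{z_t^{j+1}}\big)\le8\alpha\cE\beta_j+5\alpha q\sqrt{T\beta_j}.
\]
For $j=K$, we use $\ms{\phi^K_{t-1}-\pi_t}\le\cE+\ms{z^K_t}$ to get
\[
\sqrt n\,\ms{\zeta_t^K}\le\beta_K\big(\sigma+\alpha\cE+2\alpha\ms{z_t^K}\big)\le\sigma\beta_K+5\alpha\cE\beta_K+2\alpha q\sqrt{T\beta_K}.
\]
The same bounds hold at all earlier frames. For nonnegative numbers $c_0,\ldots,c_K$,
\[
\sum_{\tau\ge0}\Big(\sum_j\lambda_j^\tau c_j\Big)^2=\sum_{j,j'}\frac{c_jc_{j'}}{1-\lambda_j\lambda_{j'}}\le\sum_{j,j'}\frac{c_jc_{j'}}{\max\{\beta_j,\beta_{j'}\}}.
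\]
We evaluate the right side in three cases.
\begin{itemize}
\item For $c_j=\sqrt{\beta_j}$, it equals $\sum_{j,j'}\rho^{|j-j'|/2}\le4(K+1)/(1-\rho)$.
\item For $c_j=\beta_j$, it equals $\sum_j(2j+1)\rho^j\le2/(1-\rho)^2$.
\item If $c_K=\beta_K$ and all other $c_j$ vanish, it equals $\beta_K$.
\end{itemize}
Applying Minkowski's inequality in \eqref{eq:unroll}, we obtain
\begin{equation}
\ms{e_t}\le\frac{H}{\sqrt n}+\lambda_K^{t+1}\ms{e^K_{-1}},\qquad\ms{\bar e_t}\le\frac{H}{\sqrt{nN}}+\lambda_K^{t+1}\ms{e^K_{-1}},
\label{eq:ebound}
\end{equation}
where
\[
H\triangleq H_0+\frac{12\alpha\cE}{1-\rho},\qquad H_0\triangleq10\alpha q\sqrt{\frac{T(K+1)}{1-\rho}}+\sigma\sqrt{\beta_K}.
\]

\subsection{Closing the Loop}

Let $P$ be the projection onto $\W_{tT}$. Then $\pi_t=P(\pi_t-\mu\nabla J(\pi_t))$. Each map $w\mapsto w-\mu\nabla J_k(w)$ is a contraction with factor $1-\mu m$, and $P$ is nonexpansive. Hence
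\[
\ms{P(\bar\psi_t)-\pi_t}\le(1-\mu m)\cE_t+\mu\ms{\bar e_t}.
\]
The vector $\one\otimes P(\bar\psi_t)$ is the point nearest to $\psi_t$ in the set $\{\one\otimes w:w\in\W_{tT}\}$. Consequently, \eqref{eq:accuracy} gives
\begin{equation}
\ms{w_{t+1}-P(\bar\psi_t)}\le\vartheta\ms{\psi_t-\pi_t}\le\vartheta\big(\cE_t+\mu G+\mu\ms{e_t}\big).
\label{eq:inexact}
\end{equation}
Since $\ms{\pi_{t+1}-\pi_t}\le q\sqrt T$, we arrive at
\begin{equation}
\cE_{t+1}\le(1-\mu m+\vartheta)\cE_t+\mu\ms{\bar e_t}+\mu\vartheta\ms{e_t}+\mu\vartheta G+q\sqrt T.
\label{eq:onestep}
\end{equation}
Conditions \eqref{eq:conditions} imply $\vartheta\le\mu m/4$ and $24\alpha/((1-\rho)\sqrt{nN})\le m/4$. Substituting \eqref{eq:ebound} into \eqref{eq:onestep} therefore gives
\begin{equation}
\cE_{t+1}\le\Big(1-\frac{\mu m}2\Big)\cE+\frac{2\mu H_0}{\sqrt{nN}}+\mu\vartheta G+q\sqrt T+2\mu\lambda_K^{t+1}\ms{e^K_{-1}}.
\label{eq:loop}
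\end{equation}
By induction, the sequence $\cE_t$ is bounded.

Past errors enter \eqref{eq:offset} and \eqref{eq:unroll} with geometrically decaying weights. By dominated convergence, all of the above estimates therefore hold in the limit superior with $\cE\triangleq\limsup_t\cE_t$. Solving \eqref{eq:loop} for this value gives
\[
\cE\le\frac{4H_0}{m\sqrt{nN}}+\frac{2\vartheta G}{m}+\frac{2q\sqrt T}{\mu m}.
\]
Finally, $\mathrm{MSD}\le(\cE+q\sqrt T)^2$ and $T\le2n$, which proves \eqref{eq:upper}.

For Rule C, Appendix~\ref{app:rules} establishes
\begin{equation}
\|w_{t+1}-\pi_t\|\le(1-\mu m/2)\|w_t-\pi_t\|+\mu\|\bar e_t\|.
\label{eq:Cstep}
\end{equation}
We use this in place of \eqref{eq:onestep}. Then \eqref{eq:loop} holds with $\vartheta=0$ and with the factor $1-3\mu m/8$, and the rest of the argument is unchanged.\hfill$\blacksquare$

\section{Analysis of the Combination Rules}
\label{app:rules}

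Let $x^\star\triangleq\one\otimes P(\bar\psi)$. This is the projection of $\psi$ onto $\mathcal W\triangleq\{\one\otimes w:w\in\W\}$.

\subsection{Rule A}

Let $\mathcal B=\mathrm{diag}\{B_k\}$, $U=(I-A)^{1/2}\otimes I$, and $\mathcal C=\mathrm{col}\{\mathcal B,U\}$, so that $\|\mathcal C\|^2\le3$. The set $\mathcal W$ is described by $\mathcal Bx\preceq c$ and $Ux=0$. The dual of the projection problem minimizes
\[
\tfrac12\|\psi-\mathcal C^\T\varpi\|^2+\omega^\T c
\]
over $\varpi=\mathrm{col}\{\omega,\omega'\}$, where $\omega$ obeys the sign constraints and $\omega'\in\mathrm{range}(U)$. Its solution satisfies $\mathcal C^\T\varpi^\star=\psi-x^\star$. Rule A is projected gradient descent on this dual, with step-size $1/3$ and with $y=U\omega'$.

Take any $\omega$ and any $\omega'\in\mathrm{range}(U)$, and let $v=\mathcal B^\T\omega+U\omega'$. The blocks of $v$ add up to $B^\T\omega$, so $\|\omega\|^2\le N\|v\|^2/c_B$. Also $\sqrt{\gamma_A}\|\omega'\|\le\|v\|+\|\omega\|$. Since $\gamma_A\le2$ and $c_B\le1$, we obtain
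\[
\|\varpi\|^2\le\frac{6N}{c_B\gamma_A}\|v\|^2=\frac\chi3\|\mathcal C^\T\varpi\|^2 .
\]
Each iteration thus contracts the dual error by the factor $1-1/\chi$. After $r$ iterations,
\[
\|x-x^\star\|\le\sqrt3\,e^{-r/\chi}\|\varpi^\star\|\le\sqrt\chi\,e^{-r/\chi}\|\psi-x^\star\|.
\]

\subsection{Rule B}

Smoothness and nonnegativity imply $\|\nabla p_k\|^2\le2p_k$. Hence $p_k(\bar x)\le2p_k(x_k)+\|x_k-\bar x\|^2$. Together with $\|x-\one\otimes\bar x\|^2\le2\Phi(x)/\gamma_A$, this gives
\[
\mathrm{dist}^2(x,\mathcal W)=\|x-\one\otimes\bar x\|^2+N\,\mathrm{dist}^2(\bar x,\W)\le\chi'\Phi(x),\qquad\chi'\triangleq\frac2{\gamma_A}+\frac{2N}{c_p}\Big(1+\frac1{\gamma_A}\Big).
\]
Let $x^\eta$ minimize \eqref{eq:penalty}. Write $b=\|\psi-x^\star\|$ and $\delta=\mathrm{dist}(x^\eta,\mathcal W)$. Strong convexity gives
\[
\tfrac12\|x^\eta-\psi\|^2+\eta\Phi(x^\eta)+\tfrac12\|x^\eta-x^\star\|^2\le\tfrac12b^2 .
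\]
In particular, $\|x^\eta-\psi\|\le b$. The optimality condition for $x^\star$ gives $(x^\star-\psi)^\T(x^\eta-x^\star)\ge-b\delta$, and so $\frac12\|x^\eta-\psi\|^2\ge\frac12b^2-b\delta$. Therefore
\[
\tfrac12\|x^\eta-x^\star\|^2\le b\delta-\eta\delta^2/\chi'\le\chi'b^2/(4\eta).
\]
For a $1$-strongly convex function with $\kappa$-Lipschitz gradient, $r$ iterations of Nesterov's method multiply the initial squared distance to the minimizer by at most $(1+\kappa)e^{-r/\sqrt\kappa}$ \cite[Sec.~2.2]{Nesterov}. Here $\kappa=1+3\eta$, so the output satisfies $\|x-x^\eta\|\le b/r$. Since $\eta\ge r^2/(64\ln^2r)$ for $r\ge27$, the claim follows. This completes the proof of Lemma~\ref{lem:rules}.\hfill$\blacksquare$

\subsection{Rule C}

By the bound on the multipliers, $\pi_t$ minimizes $f(v)\triangleq J(v)+\Lambda\max_l[g_l(v)]_+$. Suppose first that $\bar e_t=0$. Up to a constant, the objective in \eqref{eq:ruleC} is then
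\[
\widehat f(v)=J(w_t)+\nabla J(w_t)^\T(v-w_t)+\frac{\|v-w_t\|^2}{2\mu}+\Lambda\max_l\big[g_l(w_t)+\nabla g_l(w_t)^\T(v-w_t)\big]_+ .
\]
Because $1/\mu\ge L+\Lambda L_g$, we have $f(v)\le\widehat f(v)\le f(v)+\frac12(1/\mu-m)\|v-w_t\|^2$. The function $\widehat f$ is $1/\mu$-strongly convex, and therefore
\[
f(\pi_t)+\frac{\|w_{t+1}-\pi_t\|^2}{2\mu}\le\widehat f(w_{t+1})+\frac{\|w_{t+1}-\pi_t\|^2}{2\mu}\le\widehat f(\pi_t)\le f(\pi_t)+\frac{1-\mu m}{2\mu}\|w_t-\pi_t\|^2 .
\]
In general, the solution of \eqref{eq:ruleC} is a nonexpansive function of $\bar\psi_t$, so the error $\bar e_t$ moves it by at most $\mu\|\bar e_t\|$. This proves \eqref{eq:Cstep}.

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\subsection{A Family of Problems}

Partition $w=\mathrm{col}\{x,y\}$ with $x\in\mathbb R^{M_1}$ and $y\in\mathbb R^{M_2}$. Let $\Theta$ be an $M_2\times M_1$ matrix with $\|\Theta\|\le\theta$. The regressors are
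\[
h=\mathrm{col}\{h'-\Theta^\T h'',\,h''\},
\]
where $h'$ and $h''$ are independent standard Gaussian vectors. Take $w^o=0$ and $\sigma_v^2=1/2$. Then
\[
\|w\|_R^2=\|x\|^2+\|y-\Theta x\|^2,\qquad(1-\theta)^2I\le R\le(1+\theta)^2I .
\]
Let $\gamma=1-q^2$, and let $b_i=\gamma b_{i-1}+u_i$ be a stationary isotropic Gaussian autoregression in $\mathbb R^{M_1}$ with $\E\|b_i\|^2=1/2$. It is independent of $\Theta$ and of the data. Its innovations satisfy $\E\|u_i\|^2=(1-\gamma^2)/2\ge\gamma q^2$.

The only constraint in the network is $b_i^\T x\ge\|b_i\|^2$. It is held by one agent and scaled to have a unit normal. The minimizer is
\[
w_i^\star=\mathrm{col}\{b_i,\Theta b_i\}.
\]
We have $\sigma_v^2+\E\|w_i^\star\|_R^2=1$ and $\E\|\Delta_i\|_R^2=q^2$. For $i\ne i'$, we have $\E\,\Delta_i^\T R\Delta_{i'}=-\frac12q^4\gamma^{|i-i'|-1}\le0$. Thus every such problem belongs to $\mathcal P(M,q)$.

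Let $\widehat y_i$ be the $y$-block of the network average of the estimates, projected onto the ball of radius $\theta\|b_i\|$. This ball contains $\Theta b_i$. Therefore
\begin{equation}
\ms{\widehat w_i-w_i^\star}_R^2\ge(1-\theta)^2\,\E\|\widehat y_i-\Theta b_i\|^2,
\label{eq:reduce}
\end{equation}
and the right side is bounded uniformly in $i$ and $\Theta$.

\subsection{The Prior}

Put $d=M_1M_2$. Draw $\Theta$ with independent $\mathcal N(0,\sigma_0^2)$ entries, where $\sigma_0^2=\theta^2/(8M)$, and condition on the event $\|\Theta\|\le\theta$. Before conditioning, Gordon's inequality \cite[Thm.~5.32]{Vershynin} gives $\E\|\Theta\|\le\sigma_0(\sqrt{M_1}+\sqrt{M_2})\le\theta/2$. The event therefore has probability at least $1/2$.

The conditioned law is invariant under permutations and sign changes of rows and columns. Its entries thus have zero mean, are uncorrelated, and have a common variance $\sigma_\Theta^2=\kappa\sigma_0^2$. Let $\mathsf h$ denote differential entropy in nats. The relative entropy of the conditioned law with respect to the original Gaussian law is at most $\ln2$, and it equals
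\[
\Big[\frac d2\ln(2\pi e\sigma_\Theta^2)-\mathsf h(\Theta)\Big]+\frac d2(\kappa-1-\ln\kappa).
\]
Both terms are nonnegative, so each is at most $\ln2$. The second bound gives $\kappa\ge1/(4e)>1/11$. Hence
\begin{equation}
\mathsf h(\Theta)\ge\frac d2\ln(2\pi e\sigma_\Theta^2)-\ln2,\qquad\sigma_\Theta^{-2}\le\frac{88M}{\theta^2}.
\label{eq:prior}
\end{equation}
In the next two subsections, expectations also average over $\Theta$.

\subsection{The Errors Due to Separate Innovations Add Up}

Fix a time $i$. For $1\le s\le i$, let $\mathcal G_s$ be generated by the state $Z_{s-1}$, the samples of all agents at times $s,\ldots,i$, the vectors $b_0,\ldots,b_{s-1}$, and the seed. Define
\[
\widetilde\Theta_s\triangleq\Theta-\E[\Theta\mid\mathcal G_s],\qquad V\triangleq\sum_{s=1}^i\gamma^{i-s}\widetilde\Theta_su_s .
\]
The innovations $(u_s,\ldots,u_i)$ are independent of $(\Theta,\mathcal G_s)$. The estimate $\widehat y_i$ is a function of these innovations and of $\mathcal G_s$. Conditioning on both gives $\E\,\widehat y_i^\T\widetilde\Theta_su_s=0$ for every $s$. Thus $\E\,\widehat y_i^\T V=0$.

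Next, substitute $b_i=\gamma^ib_0+\sum_s\gamma^{i-s}u_s$, and expand $\E\|V\|^2$ and $\E(\Theta b_i)^\T V$. In every cross term, the later innovation has zero mean and is independent of all other factors. Only the diagonal terms remain. We evaluate them using the isotropy of $u_s$, its independence from $(\Theta,\widetilde\Theta_s)$, and the identity $\E\,\mathrm{Tr}(\Theta^\T\widetilde\Theta_s)=\E\|\widetilde\Theta_s\|_F^2$. The result is
\[
\E(\Theta b_i)^\T V=\E\|V\|^2=\sum_{s=1}^i\gamma^{2(i-s)}\,\frac{\E\|u_s\|^2}{M_1}\,\E\|\widetilde\Theta_s\|_F^2 .
\]
Hence $\E(\Theta b_i-\widehat y_i)^\T V=\E\|V\|^2$, and the Cauchy--Schwarz inequality yields
\begin{equation}
\E\|\widehat y_i-\Theta b_i\|^2\ge\sum_{s=1}^i\gamma^{2(i-s)}\,\frac{\gamma q^2}{M_1}\,\E\|\widetilde\Theta_s\|_F^2 .
\label{eq:directsum}
\end{equation}

\subsection{Information Available for One Innovation}

Let $l=i-s+1$, so that $\mathcal G_s$ contains $Nl$ samples. Stack their vectors $h''$ as the rows of a matrix $X$. Given $X$, the informative part of these samples is $-X\Theta$ plus standard Gaussian noise. Gaussian laws maximize entropy for a given covariance, and $\ln\det$ is concave. The mutual information between $\Theta$ and these samples is therefore at most
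\[
\frac{M_1}2\,\E\ln\det(I+\sigma_\Theta^2X^\T X)\le\frac d2\ln(1+\sigma_\Theta^2Nl).
\]
The constraints and the seed are independent of $\Theta$ and of the data, so they add no information. The state adds at most its entropy, which is at most $S\ln2$ by the source coding bound for prefix codes. By \eqref{eq:prior},
\[
\mathsf h(\Theta\mid\mathcal G_s)\ge\frac d2\ln\frac{2\pi e}{\sigma_\Theta^{-2}+Nl}-(S+1)\ln2 .
\]
The maximum-entropy inequality $\E\|\widetilde\Theta_s\|_F^2\ge\frac{d}{2\pi e}\exp(2\mathsf h(\Theta\mid\mathcal G_s)/d)$ \cite[Ch.~8]{CT} now gives
\[
\E\|\widetilde\Theta_s\|_F^2\ge\frac{d\;4^{-(S+1)/d}}{\sigma_\Theta^{-2}+Nl}.
\]
Set $l_0=\sigma_\Theta^{-2}/N$ and $l_1=\lfloor1/q^2\rfloor$. Since $\gamma^{2l-1}\ge1-2lq^2$, inequality \eqref{eq:directsum} implies, for all $i\ge l_1$,
\[
\E\|\widehat y_i-\Theta b_i\|^2\ge4^{-\frac{S+1}d}\,\frac{M_2q^2}{N}\sum_{l=1}^{l_1}\frac{1-2lq^2}{l+l_0}\ge4^{-\frac{S+1}d}\,\frac{M_2}{M}\,\nu\Big(\ln\frac1{q^2(1+l_0)}-2\Big).
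\]
By \eqref{eq:prior} and $N\le M$, we have $q^2(1+l_0)\le89\nu/\theta^2$. Also $\ln89+2<7$.

We now average over time. The risks on the right of \eqref{eq:reduce} are uniformly bounded, so the reverse Fatou lemma applies. It shows that the mean of MSOD under the prior is at least the right side of \eqref{eq:lower}. Some $\Theta$ therefore satisfies \eqref{eq:lower}.\hfill$\blacksquare$

\section{Proof of the Upper Bound in Theorem~\ref{thm:exact}}
\label{app:exact}

\subsection{Parameters and a Preliminary Bound}

The gradient noise is $s(w)=(hh^\T-R)(w-w^o)-hv$. The Gaussian fourth-moment formula gives
\begin{equation}
\E\|(hh^\T-R)z\|_{R^{-1}}^2=(M+1)\|z\|_R^2,\qquad\E\|s(w)\|^2_{R^{-1}}\le(M+1)\big(\sigma_v^2+\|w-w^o\|_R^2\big).
\label{eq:gauss}
\end{equation}
Thus Assumptions~\ref{ass:cost}--\ref{ass:drift} hold with $\alpha^2=L^2(M+1)$, $\sigma^2=L(M+1)$, $G^2=L$, and with $q^2/m$ in place of $q^2$.

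Fix $\varepsilon\in(0,1/2)$ and choose
\[
\mu=1/L,\qquad\rho=1-\varepsilon,\qquad n=\lceil C_2\varepsilon^{-4}M/N\rceil,\qquad r=\lceil\varepsilon n\rceil .
\]
Let $K$ be the least integer with $\beta_K\le\nu$. The constant $C_2$ depends only on $m$ and $L$ and is chosen below. Write $\Omega\triangleq\nu\ln(1/\nu)$. In what follows, the constants in $O(\cdot)$ may depend on $\varepsilon$ and on the fixed parameters, but they are uniform over $\mathcal P(M,q)$.

The hypotheses on $S$ imply $\ln(1/\nu)=o(\sqrt M)$. By Lemma~\ref{lem:rules}, $\vartheta$ is exponentially small in $M$, and hence $\vartheta=o(\sqrt\nu)$. Also $q\sqrt T=O(\sqrt\nu)$. If $C_2$ is large enough, then \eqref{eq:conditions} holds for large $M$. The last three terms of \eqref{eq:upper} are $O(\nu)$, and $K\le1+\varepsilon^{-1}\ln(1/\nu)$. For large $M$ we conclude that
\begin{equation}
\cE^2\triangleq\limsup_t\cE_t^2\le C_1\varepsilon^{-2}\Omega,
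\label{eq:crude}
\end{equation}
where $C_1$ depends only on $m$ and $L$, and not on $C_2$.

\subsection{Efficiency of the Filter Bank}

The function $s_t$ is now affine. Its linear part $\widetilde R_t$ is the sample covariance of the frame minus $R$. A direct calculation from \eqref{eq:anchor} gives
\[
(\phi_t^j-\phi_t^{j+1})-\lambda_j(\phi_{t-1}^j-\phi_{t-1}^{j+1})=(\beta_j-\beta_{j+1})z_t^{j+1}.
\]
Consequently,
\[
\zeta_t^j=(\beta_j-\beta_{j+1})\widetilde R_tz_t^{j+1}\quad(j<K),\qquad\zeta_t^K=\beta_Ks_t(w_t).
\]
Let $\delta_t=\pi_t-\pi_{t-1}$, which is zero for $t\le0$. These vectors satisfy $\E\|\delta_t\|_R^2\le q^2T$ and $\E\,\delta_t^\T R\delta_{t'}\le0$ for $t\neq t'$. The offset $z_t^j$ equals $\sum_{l\ge0}\lambda_j^l\delta_{t-l}$ plus a remainder, and the norm $\ms{\cdot}_R$ of the remainder is at most $2\sqrt L\,\cE$ in the limit superior. We bound three contributions to the lag-$\tau$ term of \eqref{eq:unroll}.

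\emph{Motion of the minimizer.} The matrix $\widetilde R_{t-\tau}$ acts on $\sum_{l\ge0}c(\tau,l)\delta_{t-\tau-l}$, where
\[
c(\tau,l)\triangleq\sum_{j<K}(\beta_j-\beta_{j+1})\lambda_j^\tau\lambda_{j+1}^l .
\]
For $\beta\in[\beta_{j+1},\beta_j]$, we have $\lambda_j\le\lambda_{j+1}\le1-\rho\beta$. Therefore
\[
0\le c(\tau,l)\le\int_{\beta_K}^1(1-\rho\beta)^{\tau+l}d\beta\le\frac{(1-\rho\beta_K)^{\tau+l+1}}{\rho(\tau+l+1)}.
\]
The weights are nonnegative and the correlations are nonpositive. The sum over $\tau$ of the squared norms $\ms{\cdot}_R^2$ is thus at most
\[
q^2T\sum_{\tau,l\ge0}c(\tau,l)^2\le\frac{q^2T}{\rho^2}\sum_{s\ge1}\frac{(1-\rho\beta_K)^{2s}}{s}\le\frac{q^2T}{\rho^2}\ln\frac1{\rho\beta_K}.
\]

\emph{Remainders.} Their total weight at lag $\tau$ is $\sum_{j<K}(\beta_j-\beta_{j+1})\lambda_j^\tau\le1/(\tau+1)$. The root of the sum of their squared norms is at most $3\sqrt L\,\cE$.

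\emph{Slowest level.} We have $\sum_\tau\beta_K^2\lambda_K^{2\tau}\le\beta_K$. By \eqref{eq:gauss}, $\limsup_t\ms{s_t(w_t)}_{R^{-1}}\le\sqrt{(M+1)/n}\,(1+\sqrt L\,\cE)$.

Combining these bounds with \eqref{eq:gauss}, and using the orthogonality across lags and agents, we obtain
\[
\limsup_t\ms{\bar e_t}_{R^{-1}}\le\sqrt{\frac{M+1}{nN}}\left[\frac q\rho\sqrt{T\ln\frac1{\rho\beta_K}}+\sqrt{\beta_K}+4\sqrt L\,\cE\right].
\]
We have $\rho\nu<\beta_K\le\nu$ and $T/n\le1+\varepsilon+o(1)$. If $C_2\ge32LC_1$, then by \eqref{eq:crude} the term that contains $\cE$ contributes at most $\varepsilon\sqrt\Omega$. Hence
\begin{equation}
\limsup_t\ms{\bar e_t}_{R^{-1}}^2\le\Big(\frac{\sqrt{1+\varepsilon}}{1-\varepsilon}+\varepsilon+o(1)\Big)^2\Omega .
\label{eq:sharp}
\end{equation}

\subsection{From Gradient Error to Output Error}

Let $\widetilde w_t=\bar w_t-\pi_t$. By \eqref{eq:inexact}, for large $t$ the iterates $w_{k,t+1}$ are within $o(\sqrt\nu)$ of $P(\bar\psi_t)$ in the norm $\ms{\cdot}$. All agents have the same affine mean gradient. The nonexpansiveness of $P$ therefore gives
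\[
\ms{\widetilde w_{t+1}}\le\ms{\widetilde w_t-\mu(R\widetilde w_t+\bar e_t)}+O(\sqrt\nu).
\]
For any vectors $x$ and $e$, the inequality $\mu I\le R^{-1}$ implies
\begin{align*}
\|x-\mu(Rx+e)\|^2&\le\|x\|^2-2\mu x^\T(Rx+e)+\mu\|Rx+e\|^2_{R^{-1}}\\
&=\|x\|^2-\mu\|x\|_R^2+\mu\|e\|_{R^{-1}}^2 .
\end{align*}
By \eqref{eq:crude} and \eqref{eq:sharp}, both $\ms{\widetilde w_t}$ and $\ms{\bar e_t}$ are $O(\sqrt\Omega)$ for large $t$. Since $\sqrt{\nu\Omega}=o(\Omega)$, we get
\[
\ms{\widetilde w_{t+1}}^2\le\ms{\widetilde w_t}^2-\mu\ms{\widetilde w_t}_R^2+\mu\ms{\bar e_t}^2_{R^{-1}}+o(\Omega).
\]
Summing over $t$ shows that the long-run average of $\ms{\widetilde w_t}_R^2$ is at most the right side of \eqref{eq:sharp} plus $o(\Omega)$. The disagreement among the agents and the motion of the minimizer within a frame add $O(\sqrt\nu)$ to the root-mean-square error. Therefore
\[
\mathrm{MSOD}\le\Big(\frac{\sqrt{1+\varepsilon}}{1-\varepsilon}+\varepsilon+o(1)\Big)^2\Omega .
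\]

\subsection{Finite Precision}

Each agent stores $O(KM)$ numbers: the iterate, the anchors, the vectors $d^j$, the running sums for the current frame, and the variables of Rule A. Round each number to a multiple of $\hbar$ whenever it is stored.

We compare the rounded bank with the unrounded bank driven by the same iterates. The estimates above apply to the unrounded bank, because they hold for any $\mathcal F_t$-measurable iterates. The anchors of the two banks differ by $O(\hbar\sqrt M/\beta_K)$. The sample gradients are Lipschitz in mean square with constant $L+\alpha$. Hence the vectors $d^j$ differ by $O((L+\alpha+n)\hbar\sqrt M/\beta_K^2)$ in the norm $\ms{\cdot}$. In Rule A, the accumulated rounding of $y_k$ acts as a perturbation of $\psi_k$ of size at most $r\hbar\sqrt M$. The dual iteration is nonexpansive, so rounding changes its output by $O(r^2\hbar\sqrt M)$.

The quantities $K$, $n$, $r$, $\alpha$, and $1/\beta_K$ are polynomially bounded in $M/\nu$. If $\hbar$ is a sufficiently large fixed power of $\nu/M$, the total effect is an additional error $o(\sqrt\nu)$ in each $w_{t+1}$. This error enters \eqref{eq:inexact} and \eqref{eq:onestep} additively, and it leaves the conclusions above unchanged.

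By \eqref{eq:ebound}, \eqref{eq:loop}, and the analysis of Rule A, the second moments of all stored numbers are polynomially bounded in $M/\nu$, uniformly in time. A standard prefix code represents an integer $z$ with $O(\ln(2+|z|))$ bits. Each stored number thus needs $O(\ln(M/\nu))$ bits on average. The total memory is $O(M\ln^2(M/\nu))$, which is less than $S$ for large $M$. Since $\varepsilon$ is arbitrary, the proof is complete.\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:pd}}
\label{app:pd}

Use the problem of Appendix~\ref{app:lower} with $M_1\le M_2$ and with $\Theta$ equal to $\theta$ times an isometry. The penalty step changes only the $x$-block, and the combination step preserves network averages. Hence
\[
\bar y_i=\bar y_{i-1}-\mu(\bar y_{i-1}-\Theta\bar x_{i-1})-\mu\bar s_i,
\]
where $\bar s_i$ is the $y$-block of the averaged gradient noise. We may assume that MSOD is finite. Given the constraint process, $\bar s_i$ is a martingale difference. The measurement noise alone contributes $M_2/(2N)\ge M/(4N)$ to its variance.

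Put $\widetilde x_i=\bar x_i-b_i$ and $\widetilde y_i=\bar y_i-\Theta b_i$. For any $l\ge1$,
\[
\Theta(b_{i+l}-b_i)+\mu\sum_{s=i+1}^{i+l}\bar s_s=\widetilde y_i-\widetilde y_{i+l}-\mu\sum_{s=i}^{i+l-1}(\widetilde y_s-\Theta\widetilde x_s).
\]
The two terms on the left are orthogonal. For $l\le1/q^2$, we have $\E\|b_{i+l}-b_i\|^2=1-\gamma^l\ge lq^2/2$. On the right, $\|\widetilde y_s-\Theta\widetilde x_s\|\le\|\bar w_s-w_s^\star\|_R$ and $\|\widetilde y_s\|\le\sqrt2\,\|\bar w_s-w_s^\star\|_R$. Averaging over $i$ and applying Minkowski's inequality gives
\[
\frac{\theta^2lq^2}2+\frac{\mu^2lM}{4N}\le(3+\mu l)^2\,\mathrm{MSOD},\qquad1\le l\le1/q^2 .
\]
We distinguish three cases.
\begin{itemize}
\item If $2q^2\le\mu\le1$, take $l=\lceil1/\mu\rceil$, so that $1\le\mu l\le2$. The left side is at least $\theta\sqrt{\nu/2}$, and so $\mathrm{MSOD}\ge\theta\sqrt\nu/36$.
\item If $\mu<2q^2$, take $l=\lfloor1/q^2\rfloor$ to get $\mathrm{MSOD}\ge\theta^2/100$.
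\item If $\mu>1$, take $l=1$ to get $\mathrm{MSOD}\ge1/64$.
\end{itemize}
These cases cover every $\mu>0$.\hfill$\blacksquare$

\end{document}
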